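# WATERFILLING IS NP-HARD TO BEAT: A WORST-CASE LIMIT FOR COMPLETE CHECKPOINTS IN ANY FORMAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separable bit allocation ignores the curvature that couples allocation units, although that curvature can make a far smaller checkpoint possible. We show that finding this saving is hard in the worst case, whatever format is used to store it. Our instances are linear units with Gaussian weights, Gaussian inputs, and a Fisher matrix of bounded condition number with a prescribed diagonal profile. For every fixed $\delta>0$, it is NP-hard under randomized reductions to distinguish two cases. In the first, a tile-wise mixed-precision checkpoint with $\delta$ bits per weight has normalized loss at most $\delta$. In the second, every checkpoint with $R$ bits per weight has loss at least $D(R)-\delta$, where $D$ is the reverse-waterfilling curve of the profile. The decoder is fixed in advance and receives only the checkpoint. It is otherwise arbitrary and may return a nonlinear predictor. Diagonal allocation attains $D(R)+\delta$ in linear time, so the threshold is exact at every rate. A second theorem treats uniform weights and a frozen bank of two round-to-nearest precisions, the higher being a sufficiently large constant $B$. Even when an assignment with $\delta B$ bits per weight meets the loss target, it is NP-hard in the same sense to meet it with $(1-\delta)B$ bits in any format.

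## 1 INTRODUCTION

A checkpoint can be small because its units compensate for one another. An allocator that prices units separately cannot see this compensation. Anonymous (2026) makes the issue precise for mixed precision. That work proves that Fisher diagonals can hide an arbitrarily better assignment, introduces the block score BlockFAMQ, and leaves cross-unit terms outside its objective. It also charges every stored byte to the checkpoint. These choices lead to a question that is independent of any particular score. Suppose that a compressor knows the entire Fisher matrix, may invent its own format, and is promised that an excellent mixed-precision checkpoint exists. How much can it guarantee to gain over separable allocation?

Hardness on a fixed grid does not answer this question. A compressor can rotate the weights, refit them, use a vector quantizer, or distill the model into another architecture. An answer needs instances on which *no* short file is good. It also needs to make them indistinguishable from instances on which an ordinary file is nearly perfect.

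We construct such instances. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the worst-case gain is zero for every efficiently evaluable format whose decoder receives only the file. With a flat diagonal, the best loss that can be guaranteed at $R$ bits per weight is Shannon's $4^{-R}$. This remains true under the promise that almost zero loss is available at almost zero rate.

The paper makes three contributions. We determine the exact worst-case computational rate–distortion curve for Gaussian weights under any fixed diagonal profile (Theorem 1 and Corollary 2). We show that byte minimization over a frozen round-to-nearest bank has no constant-factor approximation, even for an algorithm allowed to leave the bank (Theorem 3 and Corollary 4). We prove that, on our Gaussian inputs, any predictor can be replaced by a linear one at an information cost independent of the tile size (Lemma 9). This last step extends the lower bounds from quantization to distillation.

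## 2 Related Work

HAWQ-V2 allocates precision with separable curvature scores, and GPTQ compensates rounding errors within a layer (Dong et al., 2020; Frantar et al., 2023). Yoshida & Ichikawa (2026) exhibit unbounded gaps between additive and interaction-aware allocation. For Gaussian weights independent of the curvature, reverse waterfilling is the information-theoretic limit (Shannon, 1959; Berger, 1971). WaterSIC and WaterKron approach it within $0.255$ bit at high rate (Lifar et al., 2026; Birnick & Saab, 2026). Harbuzova et al. (2026) show that a decoder without the curvature loses at most $0.11$ bit. We allow the weights and curvature to be dependent. Waterfilling then ceases to be an information-theoretic limit, and we show that it survives as a computational one.

Hardness is known for signing and rounding on a prescribed grid (Charikar et al., 2011; Sao et al., 2026) and for sparse solutions of linear systems (Natarajan, 1995; Arora et al., 1997; Foster et al., 2015). These results restrict the form of the output. The closest result without that restriction is Hirahara's (2022) NP-hardness of learning short programs. It gives an almost-polynomial size gap for Boolean prediction. We take from it the idea that a short description must reveal random keys, while a covering problem determines how many. Our multiplicative gap is smaller, but our setting is lossy, Gaussian, and of bounded condition number, and our lower bound meets an algorithm at every rate.

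The encoding of label cover by linear equations follows Arora et al. (1997). The linearization lemma uses conditioning to remove correlations (Montanari, 2008; Raghavendra & Tan, 2012). It is related to central limit theorems for random projections (Diaconis & Freedman, 1984; Reeves, 2017).

## 3 Predictors and complete-checkpoint budgets

**A model whose predictive loss is exactly quadratic** An instance is a rational vector $\theta\in\mathbb R^{n+d}$ and a rational positive-definite matrix $F$. The input is $\xi\sim N(0,F)$ and the output has law $N(\theta^\top\xi,1)$, so $F$ is the model Fisher matrix. A *predictor* is any measurable function $f$ of the input. Its loss is

$$\mathcal L(f)=\frac1n\,\mathbb E\big(f(\xi)-\theta^\top\xi\big)^2. \tag{1}$$

The predictive KL divergence is $n\mathcal L(f)/2$. A linear predictor with residual $e$ has loss $e^\top Fe/n$.

The first $n=Uk$ coordinates are the *main weights*, divided into $U$ units of $k$ weights. The other $d=o(n)$ are *auxiliary weights*. We write $\operatorname{avg}_u$ for the average over units.

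**The file contains everything specific to the instance** A *decoder* assigns a predictor to each binary string. A string $\mathsf c$ is a checkpoint of rate $|\mathsf c|/n$, and $\mathcal L(\mathsf c)$ is the loss of its predictor. The decoder need not be computable. In our reductions it may depend on the input graph, but not on the random choices that produce $(\theta,F)$. Shared randomness independent of the instance is covered by conditioning on it.

A *tile checkpoint* is much more restricted. Each unit is dropped or stored on a uniform grid with one scale and one bit width. Auxiliary weights use $O(\log n)$ bits each. Codes, scales, and tags all count toward the rate.

**The separable benchmark** A *profile* is a fixed list of rationals $\lambda_1,\dots,\lambda_g\in(0,1]$. A diagonal matrix has this profile if each listed value occupies a $1/g$ fraction of its entries. The reverse-waterfilling curve is

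$$D_\lambda(R)=\min\Big\{\frac1g\sum_j\lambda_j4^{-R_j}\;:\;R_j\ge0,\ \frac1g\sum_jR_j\le R\Big\}. \tag{2}$$

It is nonincreasing, $(\ln4)$-Lipschitz, and at most $4^{-R}$.

**The source of hardness** A *yes graph* is 3-colorable. In a *no graph*, every 3-coloring leaves at least a $c_*$ fraction of the edges monochromatic. For some absolute $c_*>0$, distinguishing the two is NP-hard (Petrank, 1994).

## 4 The computational limit

### 4.1 Match the waterfilling curve at every rate

**Theorem 1** (Computational indistinguishability). *Fix a profile $\lambda$ and $0<\delta<1/2$. There is a randomized polynomial-time map from graphs to instances with $d\le n^\delta$. The main weights are independent standard Gaussians up to rounding, the auxiliary weights are zero, and the main block of $F$ is diagonal with profile $\lambda$. For every decoder, with probability at least $0.9$, the condition number of $F$ is at most $\delta^{-O(1)}/\min_j\lambda_j$ and the following hold.*

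*(a) For a yes graph, some tile checkpoint has rate at most $\delta$ and loss at most $\delta$.*

*(b) For a no graph, every string $\mathsf c$ satisfies*

$$\mathcal L(\mathsf c)\ \ge\ D_\lambda(|\mathsf c|/n)-\delta. \tag{3}$$

Appendix A.4 specifies the rounding. By eigenvalue interlacing, the spectrum of $F$ agrees with the profile apart from $O(d)$ eigenvalues. Diagonal and full-spectrum waterfilling therefore give asymptotically the same benchmark on these instances.

**Corollary 2** (Exact threshold). *Fix $\lambda$, $R>0$, and $\delta>0$. Consider instances whose auxiliary weights are zero and whose main Fisher block is diagonal with profile $\lambda$.*

*(a) For independent standard Gaussian main weights, a linear-time compressor that uses only the diagonal attains rate $R$ and loss at most $D_\lambda(R)+\delta$, with probability tending to one.*

*(b) Fix a decoder whose predictors can be evaluated in polynomial time. Suppose that, whenever a tile checkpoint of rate at most $\delta$ and loss at most $\delta$ exists, a randomized polynomial-time compressor attains rate at most $R$ and loss at most $D_\lambda(R)-\delta$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

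### 4.2 Keep the candidate bank frozen

The good checkpoint in Theorem 1 refits its surviving tiles. Our second result uses only fixed roundings of the main weights. Let $Q_b$ round to the midpoint of one of $2^b$ equal cells of $[-1,1]$.

**Theorem 3** (Frozen candidates against arbitrary formats). *Fix an integer $b\ge0$ and $0<\delta<1/2$. For every sufficiently large constant $B$, there is a randomized polynomial-time map from graphs to instances with $d\le n^\delta$ and $4^{-B}I/36\preceq F\preceq9I$. The main weights are independent and uniform on a dyadic grid in $[-1,1]$, the auxiliary weights are zero, and the main block of $F$ is $I$. For every decoder, the following hold with probability at least $0.9$.*

*(a) For a yes graph, one can apply $Q_B$ to at most a $\delta$ fraction of the units, apply $Q_b$ to the rest, and refit only the auxiliary weights, obtaining rate at most $\delta B$ and loss at most $4^{-B}$.*

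*(b) For a no graph, every checkpoint of rate $R\le(1-\delta)B$ has loss greater than $4^{-R-\delta B}$.*

Eliminating the auxiliary weights gives a pure selection problem.

**Corollary 4** (No constant-factor allocation). *Fix $b\ge0$, $0<\delta<1/2$, a sufficiently large $B$, and a decoder that returns weight vectors. Given weights in $[-1,1]^n$, a partition into units, and a positive-definite Fisher matrix $F'\preceq I$, it is NP-hard under randomized reductions to distinguish these cases:*

*(a) some assignment from the bank $\{Q_b,Q_B\}$ has rate at most $\delta B$ and loss at most $4^{-B}$;*

*(b) no checkpoint of rate at most $(1-\delta)B$ has loss at most $4^{-B}$.*

Applying $Q_B$ everywhere always meets this loss target. Uniform precision is thus worst-case optimal among efficient methods up to a factor $1-\delta$ in size, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $\delta$ is arbitrary, no constant approximation ratio holds across all two-precision banks.

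## 5 What the reduction captures

### 5.1 Attach a random key to every coefficient

A *coefficient space* is a rational affine space $\mathcal X=x^0+W\subseteq(\mathbb R^s)^U$ with $\|x^0\|^2\le U$. Put $d=Us$, and let $\Pi$ be the orthogonal projector onto $W$.

Unit $u$ receives a random *key* $\Theta_u\in\mathbb R^{k\times s}$, with rational rounding $\widetilde\Theta_u$. Here $k$ is a perfect square. Write $\Theta$ and $\widetilde\Theta$ for the corresponding block-diagonal $n\times d$ matrices. Let $\Lambda$ equal $\lambda_uI$ on unit $u$, with $0<\lambda_u\le1$. For a rational $0<\sigma\le1$, define the instance by

$$\theta=(\widetilde\Theta x^0,\,0),\qquad \xi=(z,m),\qquad z\sim N(0,\Lambda),\qquad m=\Pi\widetilde\Theta^\top z/\sqrt k+\sigma\zeta, \tag{4}$$

where $\zeta$ is an independent standard Gaussian vector.

The covariance $F$ of $\xi$ is rational. It factors as $G\operatorname{diag}(\Lambda,\sigma^2I)G^\top$, with $G$ block unit triangular. If $\|\widetilde\Theta\|\le2\sqrt k$, then $\|G\|,\|G^{-1}\|\le3$, so

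$$\tfrac19\min\{\min_u\lambda_u,\sigma^2\}\,I\preceq F\preceq9I. \tag{5}$$

The auxiliary inputs let a compressed model move anywhere in $\mathcal X$. For $x\in\mathcal X$, take main weights $a$ and auxiliary weights $\sqrt k(x^0-x)$. Substitution in (1) gives the loss

$$\frac1n\|a-\widetilde\Theta x\|_\Lambda^2+\frac{\sigma^2}{U}\|x-x^0\|^2, \tag{6}$$

where $\|e\|_\Lambda^2=e^\top\Lambda e$. A unit with $x_u=0$ needs no main weights. Any other unit must describe a random vector with entries of size about $\|x_u\|$.

### 5.2 Charge every predictor for the keys it uses

Let $\nu$ be the law of keys with independent standard Gaussian entries. Call a key *$(\gamma,\varepsilon)$-regular* if, for every $u$,

$$s_{\min}(\Theta_u)\ge\gamma\sqrt k,\qquad \|\widetilde\Theta_u\|\le2\sqrt k,\qquad \|\widetilde\Theta_u-\Theta_u\|\le\varepsilon\sqrt k .$$

**Proposition 5** (The cost of keys). *For $0<\varepsilon\le1$, there is $k_0=\operatorname{poly}(d,1/\varepsilon,1/\sigma)$ such that the following holds when $k\ge k_0$. Let $\mu$ be supported on $(\gamma,\varepsilon)$-regular keys, with $\mathrm{KL}(\mu\|\nu)\le\beta n$ bits and $\beta\le1/\varepsilon$. Suppose that a fixed predictor satisfies $\mathbb E_\mu\mathcal L(f)\le\mathcal L_0$. Then there are jointly distributed random variables $x\in\mathcal X$ and $r_1,\dots,r_U\ge0$ with*

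$$\mathbb E\operatorname{avg}_ur_u\le\beta+\varepsilon, \tag{7}$$

$$\mathbb E\operatorname{avg}_u\lambda_u\|x_u\|^2\big(\gamma2^{-r_u}-\varepsilon\big)_+^2\le\big(\sqrt{\mathcal L_0}+\sigma\big)^2+\varepsilon. \tag{8}$$

An arbitrary predictor can therefore do essentially no better than choose a point of $\mathcal X$ and allocate bits separately to its blocks. The proof is in Appendices A.1 and A.2.

### 5.3 Exclude points with many small blocks

Consider the following game on a graph. One prover receives a uniform edge and answers with an ordered pair of distinct colors. The other receives a uniform endpoint and answers with a color. They win if they agree at that endpoint. The value is one on yes graphs and at most $1-c_*/2$ on no graphs.

Repeat the game $t$ times in parallel. On no graphs its value becomes at most $2^{-ct}$, for an absolute $c>0$ (Raz, 1998). The first prover's question $i$ is uniform, and its alphabet $\Sigma$ has size $N=6^t$. Each question pair $(i,j)$ has a $2^t$-to-one projection $\pi_{ij}$ onto the second alphabet.

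A *consistent family of mass $h$* assigns a real vector $p_i$ or $p_j$, indexed by labels, to every question, subject to

$$\sum_\alpha p_i(\alpha)=h,\qquad p_j(\alpha')=\sum_{\alpha:\,\pi_{ij}(\alpha)=\alpha'}p_i(\alpha). \tag{9}$$

Entries may be negative. Uniform distributions form a consistent family of mass one. So do the point masses of a perfect strategy.

**Lemma 6** (Consistent families are spread). *Let $0<\varepsilon,\tau<1$, and suppose the game has value at most $\varepsilon^2\tau^2/2$. In every consistent family of mass one, all but an $\varepsilon$ fraction of the questions $i$ satisfy*

$$\sum_\alpha\min\{|p_i(\alpha)|,\tau\}\ge1-\varepsilon. \tag{10}$$

*Proof.* Call $i$ concentrated if (10) fails. Its list $H_i=\{\alpha:|p_i(\alpha)|\ge\tau\}$ then has fewer than $1/\tau$ labels, and its remaining entries have $\ell_1$ norm below $1-\varepsilon$.

For any neighbor $j$, the entries of $p_j$ outside $\pi_{ij}(H_i)$ also have $\ell_1$ norm below $1-\varepsilon$. The total mass is one, so the mass on $\pi_{ij}(H_i)$ exceeds $\varepsilon$. Hence $\pi_{ij}(H_i)$ meets $H_j=\{\alpha':|p_j(\alpha')|>\varepsilon\tau\}$. The same $\ell_1$ bound gives $|H_j|\le1/\tau+1/(\varepsilon\tau)\le2/(\varepsilon\tau)$.

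Let both provers answer uniformly from their lists, and arbitrarily if the list is empty. They win each pair with concentrated $i$ with probability at least $\varepsilon\tau^2/2$. The bound on the value proves the claim. □

Appendix A.3 turns this lemma into two coefficient spaces. Both are constructed in polynomial time for fixed parameters.

**Proposition 7** (A reference point that cannot be shrunk). *Let $0<\varepsilon\le1/4$, and let $\eta<1$ be an integer power of $1/36$. There is a coefficient space with $x_u^0=\mathbf 1/\sqrt s$ and a number $N=(\eta\varepsilon)^{-O(1)}$ with these properties. For a yes graph, some $x^*\in\mathcal X$ has an $\eta$ fraction of nonzero blocks, each with a single nonzero entry $\sqrt{N/\eta}$. For a no graph, every $x\in\mathcal X$ satisfies $\|x_u\|\ge1-2\varepsilon$ on all but a $2\varepsilon$ fraction of the units.*

**Proposition 8** (A zero–one version). *Let $\varepsilon=1/J$ for an integer $J\ge4$. There is a coefficient space with $s=1$ and $x^0=\mathbf 1$, and a constant $c_0(\varepsilon)\in(0,1)$, with these properties. For a yes graph, $\mathcal X$ contains a zero–one vector with at most an $\varepsilon^4$ fraction of ones. For a no graph, every $x\in\mathcal X$ satisfies $|x_u|\ge c_0$ on all but a $2\varepsilon$ fraction of the units.*

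The exact threshold comes from the first proposition. Its lower bound $1-2\varepsilon$ nearly equals the norm of the reference block.

## 6 Limitations and Conclusion

These are worst-case results for a linear unit, proved by randomized reductions with large polynomial exponents. They do not show that trained networks have this geometry. They also allow methods such as GPTQ to beat diagonal allocation when the Fisher spectrum differs substantially from its diagonal. The proof charges for the keys, so it does not cover a decoder that is given $F$. The frozen-bank theorem requires a large constant $B$ and makes no claim about a particular bank of two to eight bits.

Within this scope, the missing cross-unit term cannot be repaired in general by a better score or a better format. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, reverse waterfilling is the best worst-case guarantee for Gaussian weights, even when a nearly empty and nearly lossless checkpoint exists.

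## Reproducibility Statement

Section 5 specifies the instances. Appendix A contains the remaining proofs and the order in which parameters are chosen. No claim relies on an experiment.

## AI Use Statement

An AI system produced this manuscript, including its proofs. They have not been independently refereed or machine-checked.

# A Proofs

### A.1 Linearization at negligible information cost

The input $m$ depends on the keys, so a nonlinear predictor can learn about them from the input itself. The next lemma bounds what this can achieve.

**Lemma 9** (Linearization). *Let the keys have any law $\mu$ with $\|\widetilde\Theta\|\le2\sqrt k$ almost surely, and let a fixed predictor satisfy $\mathbb E_\mu\mathcal L(f)\le\mathcal L_0$. For $0<\varepsilon\le1$, there is a random variable $\mathcal F$ with $I(\Theta;\mathcal F)\le\operatorname{poly}(d,1/\varepsilon,1/\sigma)$, independently of $k$, and there are functions $a\in\mathbb R^n$ and $x\in\mathcal X$ of $\mathcal F$ such that*

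$$\frac1n\,\mathbb E\|a-\widetilde\Theta x\|_\Lambda^2\le\big(\sqrt{\mathcal L_0}+\sigma\big)^2+\varepsilon. \tag{11}$$

*Proof.* Information is measured in nats in this proof. Put $\rho=\sigma/\sqrt2$. Given the keys, generate independent samples

$$S_i=(z_i,Y_i),\qquad z_i\sim N(0,\Lambda),\qquad Y_i=\widetilde\Theta^\top z_i/\sqrt k+\rho\zeta_i .$$

Given the keys, $Y_i$ is centered Gaussian with covariance at most $(4+\rho^2)I\preceq5I$. Hence

$$\mathbb E\|Y_i\|^4\le75d^2,\qquad \mathbb E\langle x^0,Y_i\rangle^4\le75U^2. \tag{12}$$

The parameters $K$, $L$, and $M$ below are chosen at the end.

*Step 1: make fresh samples nearly independent.* Let $\mathcal F_j=(S_1,\dots,S_j)$ and $h_j=I(\Theta;S_{j+1}\mid\mathcal F_j)$. The Gaussian entropy bound gives

$$h_0\le H:=\tfrac d2\ln(1+4/\rho^2).$$

Expand $I(S_{j+i+1};\Theta,S_{j+1},\dots,S_{j+i}\mid\mathcal F_j)$ by the chain rule in both orders. Conditional independence and exchangeability give

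$$I(S_{j+i+1};S_{j+1},\dots,S_{j+i}\mid\mathcal F_j)=h_j-h_{j+i}. \tag{13}$$

In particular, $h_j$ is nonincreasing. Some $j\in\{0,L,\dots,(M-1)L\}$ therefore has $h_j-h_{j+L}\le H/M$. Set $\mathcal F=\mathcal F_j$, so that $I(\Theta;\mathcal F)\le MLH$.

Renumber the next $L$ samples as $S_1,\dots,S_L$. Summing (13) shows that their joint law given $\mathcal F$ has expected KL divergence at most $LH/M$ from the product of its marginals. By Pinsker's inequality, the expected total variation distance is at most $\sqrt{LH/(2M)}$.

*Step 2: assemble one test input.* With independent standard Gaussian vectors $\zeta'$ and $\zeta''$, put

$$z=L^{-1/2}\sum_iz_i,\qquad Y=L^{-1/2}\sum_iY_i+\rho\zeta',\qquad m=\Pi Y+\sigma(I-\Pi)\zeta''.$$

Given the keys, $(z,m)$ has exactly the law (4). Moreover, $\langle x^0,Y\rangle/\sqrt U$ differs from $\theta^\top\xi/\sqrt n$ by a variable of $L^2$ norm at most $\sigma$. Define

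$$\Phi=\min\Big\{\Big(\frac{f(z,m)}{\sqrt n}-\frac{\langle x^0,Y\rangle}{\sqrt U}\Big)^2,\ K\Big\}.$$

The triangle inequality gives $\mathbb E\Phi\le(\sqrt{\mathcal L_0}+\sigma)^2$.

Now replace the conditional law of the $L$ samples by the product of its marginals. This changes $\mathbb E\Phi$ by at most $K\sqrt{LH/(2M)}$. It preserves the law of each pair $(\mathcal F,S_i)$, and hence preserves (12).

*Step 3: replace the responses by Gaussians.* Under the product law, condition on $\mathcal F$ and $z_1,\dots,z_L$. The $Y_i$ are independent. Write $C_i$ for their conditional covariances.

After averaging over $\zeta'$ and $\zeta''$, the quantity $\Phi$ is a function of $L^{-1/2}\sum_iY_i$. That function is a Gaussian convolution, at scale $\rho$, of a function with values in $[0,K]$. Its third derivative in any unit direction is at most $\sqrt6K/\rho^3$ in absolute value.

Replace the $Y_i$ one at a time by Gaussians with the same conditional means and covariances. Taylor terms through second order cancel. By (12), both the centered $Y_i$ and their replacements have unconditional third norm moments $O(d^{3/2})$. The total change in $\mathbb E\Phi$ is therefore

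$$O\big(Kd^{3/2}\rho^{-3}L^{-1/2}\big).$$

*Step 4: solve the Gaussian prediction problem.* Under the same conditioning, $Y$ is now Gaussian with covariance $\widehat C+\rho^2I$, where $\widehat C=L^{-1}\sum_iC_i$. The predictor sees $Y$ only through $\Pi Y$. Given $\Pi Y$, the target $\langle x^0,Y\rangle/\sqrt U$ is Gaussian with variance

$$v=\frac1U\min_{x\in\mathcal X}x^\top(\widehat C+\rho^2I)x. \tag{14}$$

Taking $x=x^0$ and using (12) gives $\mathbb Ev^2=O(1)$.

The mean of a Gaussian minimizes its expected truncated squared error. Also, $\min\{t,K\}\ge t-t^2/(4K)$ for $t\ge0$. Thus, in the Gaussian model,

$$\mathbb E\Phi\ge\mathbb Ev-O(1/K).$$

*Step 5: remove the dependence on the fresh inputs.* Put $\overline\Theta=\mathbb E[\widetilde\Theta\mid\mathcal F]$. Since $z_i$ is independent of $(\Theta,\mathcal F)$,

$$\overline C:=\mathbb E[C_i\mid\mathcal F]=\frac1k\,\mathbb E\big[(\widetilde\Theta-\overline\Theta)^\top\Lambda(\widetilde\Theta-\overline\Theta)\mid\mathcal F\big]+\rho^2I .$$

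Given $\mathcal F$, the $C_i$ are independent and identically distributed. Since $\|C_i\|_{\rm HS}\le\operatorname{tr}C_i$, equation (12) gives $\mathbb E\|\widehat C-\overline C\|_{\rm HS}^2\le75d^2/L$.

The minimizer in (14) has squared norm at most $Uv/\rho^2$. Evaluating $\overline C$ at that minimizer and applying Cauchy–Schwarz yields

$$\mathbb E\,\frac1U\min_{x\in\mathcal X}x^\top\overline Cx\le\mathbb Ev+O\big(d\rho^{-2}L^{-1/2}\big). \tag{15}$$

Let $x$ be the unique minimizer on the left, and set $a=\overline\Theta x$. Both are functions of $\mathcal F$. By the formula for $\overline C$, the left side of (11) is at most the left side of (15).

Finally, choose $K$, then $L$, then $M$, so that each of the four errors is at most $\varepsilon/4$. All three are polynomial in $d$, $1/\varepsilon$, and $1/\sigma$. □

### A.2 From angles to bits

*Proof of Proposition 5.* Take $\mathcal F$, $a$, and $x$ from Lemma 9. Let $\varphi_u$ be the angle between $a_u$ and the column space of $\Theta_u$, with $\varphi_u=\pi/2$ if $a_u=0$. Define $r_u=-\log_2\sin\varphi_u$.

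The distance from $\Theta_ux_u$ to $a_u$ is at least $\|\Theta_ux_u\|\sin\varphi_u$. Regularity therefore gives

$$\|a_u-\widetilde\Theta_ux_u\|\ge\sqrt k\,\|x_u\|\big(\gamma2^{-r_u}-\varepsilon\big)_+ .$$

Together with (11), this proves (8).

For (7), compare the actual law $P$ of $(\Theta,\mathcal F)$ with $P'=\nu\otimes P_{\mathcal F}$. Under $P'$, the angles are independent given $\mathcal F$. If $a_u\ne0$, rotational invariance gives $\sin^2\varphi_u\sim\operatorname{Beta}((k-s)/2,s/2)$. Consequently, for $k\ge\max\{8,s+2\}$,

$$\mathbb E_{P'}\big[2^{(k-s-1)r_u}\mid\mathcal F\big]=\frac{\mathrm B(1/2,s/2)}{\mathrm B((k-s)/2,s/2)}\le\frac{\pi(k/2)^{s/2}}{\Gamma(s/2)}\le k^s .$$

The final bound also holds when $a_u=0$.

In bits, $\mathrm{KL}(P\|P')=\mathrm{KL}(\mu\|\nu)+I(\Theta;\mathcal F)$. The variational inequality $\mathbb E_PZ\le\mathrm{KL}(P\|P')+\log_2\mathbb E_{P'}2^Z$ now gives

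$$(k-s-1)\,\mathbb E\sum_ur_u\le\beta Uk+I(\Theta;\mathcal F)+d\log_2k .$$

The information term is bounded independently of $k$, and $\beta\le1/\varepsilon$. A polynomial $k_0$ therefore suffices for (7). □

### A.3 The two coefficient spaces

*Proof of Proposition 7.* Set $\tau=\eta\varepsilon^3/2$. Choose an even $t=O(\log(1/(\eta\varepsilon)))$ so that Lemma 6 applies to no graphs and $s=\eta6^t$ is an integer. Then $s$ is a perfect square.

Units are the pairs $u=(i,S)$, where $S$ ranges over all $s$-element subsets of $\Sigma$. Let $\mathcal X$ consist of the vectors

$$x_{(i,S)}=\frac N{\sqrt s}\,\big(p_i(\alpha)\big)_{\alpha\in S}$$

obtained from consistent families of mass one. The uniform family gives $x^0$. A perfect strategy gives $x^*$, because an $\eta$ fraction of the sets contain any given label.

For a no graph, fix a question $i$ satisfying (10). Put $\bar p(\alpha)=\min\{|p_i(\alpha)|,\tau\}$ and $T=\sum_\alpha\bar p(\alpha)\ge1-\varepsilon$. For uniform $S$, the variable

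$$X=\eta^{-1}\sum_{\alpha\in S}\bar p(\alpha)$$

has mean $T$. Membership indicators are negatively correlated, so $\operatorname{Var}X\le\tau T/\eta$. Chebyshev's inequality gives

$$\Pr[X<(1-\varepsilon)T]\le\frac{\tau}{\eta\varepsilon^2T}\le\varepsilon .$$

By Cauchy–Schwarz, $\|x_{(i,S)}\|\ge X$. Adding the exceptional questions of Lemma 6 proves the claim. □

*Proof of Proposition 8.* Set $\tau=\varepsilon^{4J+2}/2$, and choose $t$ so that Lemma 6 applies to no graphs.

A unit is a triple $(i,\ell,\omega)$, with $\ell\in[J]$ and $\omega:\Sigma\to[J^{4J}]$. Put $S=\{\alpha:\omega(\alpha)\le J^{4(J-\ell)}\}$. For uniform $\omega$, each label lies in $S$ independently with probability $\eta_\ell=\varepsilon^{4\ell}$. Let $\mathcal X$ consist of the vectors

$$x_u=1-h+\sum_{\alpha\in S}p_i(\alpha),$$

where $h\in\mathbb R$ and $p$ is consistent of mass $h$. The zero family gives $\mathbf 1$. A perfect strategy gives the required zero–one vector.

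For a no graph, put $c_0=1/(16N)$. Call a label large at $i$ if $|p_i(\alpha)|\ge2c_0$, and let $N_i$ count the large labels. We claim that

$$\eta_\ell N_i\ge\varepsilon^{-2}\quad\Longrightarrow\quad\Pr_\omega[|x_u|<c_0]\le\varepsilon. \tag{16}$$

Generate $S$ by activating each label with probability $2\eta_\ell$ and retaining each active label with probability $1/2$. Let $N'$ count the active large labels. The Littlewood–Offord theorem states that a uniform subset sum of $N'$ reals, each of magnitude at least $2c_0$, falls in an open interval of length $2c_0$ with probability at most $2^{-N'}\binom{N'}{\lfloor N'/2\rfloor}$ (Erdős, 1945). This is at most $(N'+1)^{-1/2}$. Since $N'$ is binomial,

$$\mathbb E(N'+1)^{-1/2}\le\big(\mathbb E(N'+1)^{-1}\big)^{1/2}\le(2\eta_\ell N_i)^{-1/2},$$

which proves (16).

Suppose first that $|1-h|\ge1/2$. If $\eta_\ell N_i\le\varepsilon$, then with probability at least $1-\varepsilon$ the set $S$ contains no large label. In that event $|x_u|\ge1/2-1/8\ge c_0$. For each $i$, at most one of the $J$ scales has $\varepsilon<\eta_\ell N_i<\varepsilon^{-2}$. With (16), this leaves at most a $2\varepsilon$ fraction of exceptional units.

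Suppose instead that $|1-h|<1/2$. Apply Lemma 6 to $p/h$. For every question satisfying (10),

$$1-\varepsilon\le\tau N_i+2c_0N/h\le\tau N_i+1/4 .$$

Hence $N_i\ge1/(2\tau)$, and (16) applies at every scale. Again at most a $2\varepsilon$ fraction of units are exceptional. □

### A.4 The waterfilling threshold

*Proof of Theorem 1.* We may assume that $\delta$ is a sufficiently small rational. Put $\varepsilon=\delta/20$, and let $\eta$ be the largest power of $1/36$ below $\delta^2$. Take the space of Proposition 7, for which $N=\delta^{-O(1)}$. Repeat each coefficient block $g$ times, once for each profile value.

Choose a rational $\sigma=\delta^{O(1)}$ with $\sigma\le\varepsilon$ and $2\sigma^2(N+1)\le\delta/2$. Let $k$ be a sufficiently large square, polynomial in $d$, with $k\ge k_0$ and $k\ge d^{1/\delta}$.

Draw independent keys from $\nu$, round their entries to multiples of $1/n$, and form (4). The rounded law can be sampled in polynomial time within total variation distance $0.01$. We analyze the exact rounded law and add this error at the end. Each main weight is within $\sqrt s/n$ of the corresponding entry of the standard Gaussian vector $\Theta x^0$.

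Gaussian singular-value concentration and a union bound make the keys $(1-\varepsilon,\varepsilon)$-regular with probability at least $0.99$. On this event, (5) bounds the condition number.

*Yes graphs.* Fix $x^*$ independently of the keys. Drop every unit with $x_u^*=0$. In each remaining unit, $\widetilde\Theta_ux_u^*$ is one key column multiplied by $\sqrt{N/\eta}$.

A $B$-bit uniform quantizer on $[-B,B]$ has mean squared error $O(B^24^{-B}+e^{-B^2/4})$ on a rounded standard Gaussian. Some $B=O(\log(1/\delta))$ makes this at most $\delta/(200N)$. Store the surviving columns with that quantizer. By Markov's inequality, the first term of (6) is at most $\delta/2$ with probability at least $0.99$. Since $\|x^*\|^2=NU$, the second term is at most $2\sigma^2(N+1)\le\delta/2$.

The complete file has $\eta Bn+O(d\log n)\le\delta n$ bits.

*No graphs.* Fix a string $\mathsf c$ of rate $R$. Inequality (3) is trivial unless $R\le\frac12\log_2(1/\delta)$. Let $A_{\mathsf c}$ be the set of regular keys on which it fails. We claim that

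$$\nu(A_{\mathsf c})<2^{-(R+\varepsilon)n}. \tag{17}$$

Suppose otherwise. Apply Proposition 5 with $\mu=\nu(\cdot\mid A_{\mathsf c})$, $\beta=R+\varepsilon$, and $\mathcal L_0=D_\lambda(R)-\delta\in(0,1)$. The right side of (8) is at most $\mathcal L_0+4\varepsilon$.

Whenever $\|x_u\|\ge1-2\varepsilon$,

$$\|x_u\|^2\big((1-\varepsilon)2^{-r_u}-\varepsilon\big)_+^2\ge(2^{-r_u}-4\varepsilon)_+^2\ge4^{-r_u}-8\varepsilon .$$

Proposition 7 excludes at most a $2\varepsilon$ fraction of units. Hence

$$\mathbb E\operatorname{avg}_u\lambda_u4^{-r_u}\le\mathcal L_0+14\varepsilon=D_\lambda(R)-6\varepsilon .$$

On the other hand, apply Jensen's inequality within each profile class and use (7). The same expectation is at least $D_\lambda(R+2\varepsilon)\ge D_\lambda(R)-3\varepsilon$. This contradiction proves (17).

There are $2^j$ strings of length $j$. Summing (17) over all relevant strings gives total probability at most

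$$\big(1+\tfrac n2\log_2(1/\delta)\big)2^{-\varepsilon n}\le0.01 .$$

In either case, all failure probabilities sum to less than $0.1$. □

### A.5 The frozen bank

*Proof of Theorem 3.* Choose $\varepsilon=1/J\le\delta/6$. Take the space of Proposition 8 and multiply it by $2^{-b}$. Its constant $c_0$ does not depend on $B$. Set

$$\Lambda=I,\qquad\sigma=2^{-B-1},\qquad\varepsilon'=4^{-B}.$$

Choose $k$ as in Appendix A.4, using accuracy $\varepsilon'$ in Proposition 5.

Draw $w$ uniformly from $[-1,1]^n$. Put

$$\widetilde w=Q_{b+3B}(w),\qquad q=Q_b(w),\qquad \Theta_u=2^b(w_u-q_u),\qquad \widetilde\Theta_u=2^b(\widetilde w_u-q_u).$$

The keys are uniform on $[-1,1]^n$ and independent of $q$. They are $(1/2,\varepsilon')$-regular with probability at least $0.99$.

Use the inputs of (4), with main weights $\widetilde w=q+\widetilde\Theta x^0$ and auxiliary weights zero. This instance is exactly samplable, and (5) gives the stated bounds on $F$. After conditioning on $q$ and subtracting $q^\top z$ from every predictor, we are in the setting of (4).

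*Yes graphs.* Apply $Q_B$ where the zero–one vector equals one, and $Q_b$ elsewhere. Equation (6) bounds the loss by $\varepsilon^44^{-B}+\sigma^2\le4^{-B}$. The rate is at most $b+\varepsilon^4B+o(1)\le\delta B$ for large $B$.

*No graphs.* Fix $q$ and a string of rate $R\le(1-\delta)B$. Put $\mathcal L_0=4^{-R-\delta B}\ge4^{-B}$. Suppose that the regular keys on which the string has loss at most $\mathcal L_0$ have probability at least $2^{-(R+1/2)n}$. Let $\mu$ be the uniform law conditioned on that event.

The uniform law has density at most $(\sqrt{2\pi e}/2)^n\le2^{1.05n}$ relative to $\nu$. Proposition 5 thus applies with $\beta=R+2$, and gives

$$\mathbb E\operatorname{avg}_ur_u\le R+3,\qquad \mathbb E\operatorname{avg}_ux_u^2\big(\tfrac122^{-r_u}-\varepsilon'\big)_+^2\le4\mathcal L_0 .$$

Choose $u$ uniformly. By Proposition 8 and Markov's inequality, with probability at least $1-3\varepsilon$ we have both

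$$|x_u|\ge2^{-b}c_0\qquad\text{and}\qquad|x_u|\big(\tfrac122^{-r_u}-\varepsilon'\big)_+\le2\sqrt{\mathcal L_0/\varepsilon}.$$

Since $\varepsilon'\le\sqrt{\mathcal L_0}$, these inequalities imply

$$r_u\ge R+\delta B-C,\qquad C=\log_2\frac{6\cdot2^b}{c_0\sqrt\varepsilon}.$$

As $r_u\ge0$ always and $R+\delta B\le B$, it follows that

$$R+3\ge(1-3\varepsilon)(R+\delta B-C)\ge R+\delta B/2-C .$$

This is impossible when $B>2(C+3)/\delta$. Each string therefore succeeds on regular keys with probability below $2^{-(R+1/2)n}$. A union bound gives total probability at most $(Bn+1)2^{-n/2}$, uniformly in $q$. □

### A.6 Algorithmic consequences

*Proof of Corollary 2.* For (a), choose the rates in (2). Shannon's theorem supplies Gaussian codes of constant block length, with rates at most $R_j$ and mean squared errors at most $4^{-R_j}+\delta/2$. Apply them block by block and leave the auxiliary weights at zero. The law of large numbers gives the loss bound. Rounding the weights by $o(1)$ does not affect it.

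For (b), we may assume $\delta<1$. Apply Theorem 1 with $\delta/4$, run the compressor under its time bound, and reject if its output exceeds $Rn$ bits. Clip the decoded predictor to $[-K\sqrt n,K\sqrt n]$. Clipping defines another fixed decoder, so on no graphs the resulting loss is at least $D_\lambda(R)-\delta/4$.

Clipping increases the absolute prediction error by at most $(|\theta^\top\xi|-K\sqrt n)_+$. On regular keys, $\theta^\top\xi$ is Gaussian with variance at most $4n$. For a large constant $K$, a successful output on a yes graph therefore has clipped loss at most $D_\lambda(R)-3\delta/4$.

The normalized squared error has bounded variance. Sampling inputs to the precision read by the predictor separates these two losses with probability at least $0.99$. The test accepts yes graphs with probability above $0.55$ and no graphs with probability below $0.15$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

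*Proof of Corollary 4.* Apply Theorem 3 with $\delta/2$. Let $F'$ be the Schur complement on the main weights:

$$e^\top F'e=\min_v\,(e,v)^\top F(e,v).$$

Then $F'$ is rational and $0\prec F'\preceq I$. On yes graphs, the frozen assignment has loss at most $4^{-B}$ under $F'$.

On a no graph, suppose that a string of rate at most $(1-\delta)B$ attains this loss. The lower bound on $F$ shows that the minimizing auxiliary vector has $\|v\|^2=O(n)$. Round it to multiples of $1/n$ and store it in a self-delimiting header of $O(d\log n)=o(n)$ bits.

For the corresponding extended decoder, this gives a checkpoint for the original instance with rate at most $(1-\delta)B+o(1)$ and loss at most $4^{-B}+o(1)$. Theorem 3 requires its loss to exceed $4^{-B+\delta B/2-o(1)}$, a contradiction. □
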